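# Spectral Norms, Smoothness, and Sample Complexity of Deep ReLU Networks in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The product of the spectral norms of the weight matrices is a standard measure of the complexity of a neural network. For ReLU networks, however, it is not known how well this quantity controls generalization when the input dimension $d$ is fixed and the width is unrestricted. In this paper, we determine the exponent of the sample complexity. For $d\ge3$ and any fixed number $L\ge2$ of hidden layers, distribution-free learning to accuracy $\varepsilon$ requires $\varepsilon^{-2d/3+o(1)}$ examples, and this many suffice. The rate lies strictly between those of one-hidden-layer networks and of Lipschitz functions when $d\ge4$. To prove the upper bound, we associate with every input density a Hilbertian function space with almost $3/2$ degrees of smoothness, on which the ReLU acts boundedly. This space contains every network, with a norm controlled by the spectral norms and independent of the width. We also locate the depth at which the rate changes. With $m$ examples, the Rademacher complexity is $m^{-3/(2d)+o(1)}$ as long as $L=o(\log m)$, and it reaches the Lipschitz rate $m^{-1/d+o(1)}$ when $L/\log m\to\infty$.

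## 1. Introduction

Neural networks often generalize well with far more parameters than training examples. This has motivated learning guarantees that depend on the magnitude of the weights and not on their number. Spectral norms are especially attractive for this purpose. Their product bounds the Lipschitz constant of the network, and several training methods constrain them directly (Cisse et al., 2017; Miyato et al., 2018).

What such a constraint achieves on its own is less clear. Generalization bounds based on spectral norms contain a second factor that may grow with the width. Vardi et al. (2022) showed that this cannot be avoided for the ReLU, even with one hidden layer, if the input dimension is allowed to grow as well. They asked how a fixed input dimension affects the sample complexity, and they also raised the case of deeper networks.

Two simple observations frame the problem. A matrix with $d$ columns has Frobenius norm at most $\sqrt d$ times its spectral norm, so one hidden layer can be learned from $O(d/\varepsilon^2)$ examples. This argument fails at the second layer, whose matrix may have any rank. At any depth, the network is still a Lipschitz function of $d$ variables, so $O_d(\varepsilon^{-d})$ examples suffice for $d\ge3$. To our knowledge, these were the only width-free guarantees available under spectral constraints alone.

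In this work, we show that the correct exponent is $2d/3$. From a statistical point of view, deep ReLU networks with bounded spectral norms behave like functions with one and a half derivatives, and this holds without any assumption on the input distribution.

### 1.1 Summary of Main Results

Let $\mathcal F_{d,L}$ be the class of ReLU networks on the unit ball of $\mathbb R^d$ with $L$ hidden layers of arbitrary widths and a product of spectral norms at most one. Let $R_m$ denote the worst-case Rademacher complexity on $m$ points. Formal definitions are given in Section 1.3.

**The exponent at bounded depth.** For $d\ge3$, $L\ge2$ and $m\ge2$, we prove

$$
\frac{c}{(d\log 8d)^{3/4}}\;m^{-\frac{3}{2d}}\;\le\;R_m(\mathcal F_{d,L})\;\le\;e^{C_d\sqrt{L\log m}}\;m^{-\frac{3}{2d}} .
$$

This leads to the following rates for fixed $d$ and $L$.

- Agnostic learning with the absolute loss has sample complexity $\varepsilon^{-2d/3+o(1)}$. The lower bound applies to every algorithm.
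- Regression with Gaussian noise has minimax risk $m^{-3/(d+3)+o(1)}$ for the worst design, and a linear estimator attains it.
- For networks without biases, the Rademacher bounds hold with $d-1$ in place of $d$.

**The role of depth.** The exponent is the same for all depths $2\le L=o(\log m)$. This range is sharp, since a sufficiently large constant multiple of $\log m$ layers already changes the exponent. For $d\ge3$, the picture is as follows.

| Hidden layers | $R_m(\mathcal F_{d,L})$ | Source |
|---|---|---|
| $L=1$ | $\Theta_d(m^{-1/2})$ | Frobenius norm bounds |
| $2\le L=o(\log m)$ | $m^{-3/(2d)+o(1)}$ | Theorems 8 and 10 |
| $L/\log m\to\infty$ | $m^{-1/d+o(1)}$ | Theorem 11 and the Lipschitz bound |

**A function space containing all networks.** The upper bound comes from a Hilbertian seminorm that depends on the input distribution but not on the network. Being Hilbertian, it passes through a linear layer at the cost of the spectral norm. Our main technical result is that it also passes through the ReLU at a bounded cost, however irregular the distribution may be.

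### 1.2 Related Work

Bartlett et al. (2017) and Neyshabur et al. (2018) bound the generalization error by the product of spectral norms, multiplied by a term involving $(2,1)$-norms or Frobenius norms. That term is unbounded on $\mathcal F_{d,L}$. Width-free bounds are known under Frobenius constraints (Neyshabur et al., 2015; Golowich et al., 2018; Magen and Shamir, 2023; arXiv:2612.08890), which limit the effective rank of each layer. Vardi et al. (2022) show that spectral norms suffice for one hidden layer when the activation is very smooth. Their lower bound for the ReLU uses orthogonal inputs, and hence a dimension that grows with the number of points. We use their construction as the second layer of ours. The rate $m^{-1/d}$ for Lipschitz functions is classical (Dudley, 1969; von Luxburg and Bousquet, 2004).

Placing a whole class of networks inside one Hilbert space is an approach developed for smooth activations by Zhang et al. (2016) and Bietti and Mairal (2019). From the latter we take the layerwise argument that controls the sum of the squared Hilbert norms of all neurons by spectral norms (Lemma 3). Their spaces come from dot-product kernels, and their results do not cover the ReLU.

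For Lebesgue measure, Bourdaud and Meyer (1991) and Oswald (1992) proved that $f\mapsto|f|$ is bounded on the Sobolev space $H^s$ for $0<s<3/2$. Our Proposition 5 is a counterpart of this theorem for an arbitrary density. The classical statement is not enough for distribution-free learning, because for $d\ge3$ these Sobolev norms do not control values at sample points.

The exponent $3/(2d)$ also appears in the approximation theory of a single ReLU layer (Matoušek, 1996; Bach, 2017; Siegel and Xu, 2024). In particular, Matoušek (1996) uses sets that are both small and rarely crossed by a hyperplane. We need an affine-invariant version of this idea that can be iterated, and we obtain it from the polynomial partitions of Guth and Katz (2015).

Finally, our lower bounds use two further known techniques. One bounds the least eigenvalue of a kernel matrix through the tail of a power series (see, *e.g.*, Nguyen et al., 2021). The other extracts the bits of the input by repeated folding (Bartlett et al., 1998; Telgarsky, 2016).

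### 1.3 Notation and Basic Mathematical Tools

We write $|\cdot|$ for the Euclidean norm, $\|W\|$ for the spectral norm, and $\Omega$ for the open unit ball of $\mathbb R^d$. The ReLU $\sigma(t)=\max(t,0)$ acts coordinatewise on vectors. A network with $L\ge1$ hidden layers is a function on $\overline\Omega$ of the form

$$
h_0(x)=x,\qquad h_l(x)=\sigma\big(W_lh_{l-1}(x)+b_l\big),\qquad f(x)=\langle w,h_L(x)\rangle+b, \tag{1}
$$

with arbitrary finite widths and arbitrary biases. Its *norm product* is $B=|w|\prod_{l=1}^L\|W_l\|$.

The class $\mathcal F_{d,L}$ consists of the networks with $B\le1$ and $|f(0)|\le1$. Other values of $B$ follow by scaling. Members of $\mathcal F_{d,L}$ are 1-Lipschitz and bounded by 2. Appending an identity layer shows that $\mathcal F_{d,L}\subseteq\mathcal F_{d,L+1}$. With independent uniform signs $\xi_i$, we set

$$
R_m(\mathcal F)=\sup_{x_1,\dots,x_m\in\overline\Omega}\ \mathbb E\,\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\xi_if(x_i).
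$$

The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ denote positive constants that depend only on $d$. Their values may change between occurrences. The results that we quote are stated in Appendix A.

### 1.4 Organization of the Paper

- Section 2 constructs the function space and describes its approximation properties.
- Section 3 shows that network layers act boundedly on this space.
- Section 4 derives the upper and lower bounds on sample complexity.
- Section 5 discusses what remains open. Proofs are given in Appendices B to D.

## 2. Construction of the Distribution-Adapted Function Space

Throughout Sections 2 and 3, $\mu$ is a probability measure on $\Omega$ that has a density. No constant depends on this density, so we will later be able to take $\mu$ arbitrarily close to an empirical measure. We measure smoothness by comparing affine interpolants along a tree of partitions adapted to $\mu$.

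**Cells and affine interpolation.** A *cell* is a nonempty open set $Q\subseteq\Omega$. Its *anchors* $z_0^Q,\dots,z_d^Q$ are the vertices of a simplex of maximal volume among those with vertices in $\overline Q$. We fix one such choice for each cell.

Let $y_0,\dots,y_d$ be the corresponding barycentric coordinates. Replacing the $i$-th anchor by a point $x$ multiplies the volume by $|y_i(x)|$. By maximality,

$$
|y_i(x)|\le1\qquad\text{for all }x\in\overline Q. \tag{2}
$$

We denote by $I_Qf=\sum_if(z_i^Q)\,y_i$ the affine function that agrees with $f$ at the anchors, and we set $|f|_Q^2=\sum_if(z_i^Q)^2$. By (2) and the Cauchy–Schwarz inequality, every affine function $\ell$ satisfies

$$
\sup_Q|\ell|\le\sqrt{d+1}\;|\ell|_Q. \tag{3}
$$

We also write $J_Q(\ell)=[\inf_Q\ell,\sup_Q\ell]$, and we denote the length of this interval by $\omega_Q(\ell)$.

**Splitting a cell.** The next lemma divides a cell into pieces that are thinner in every direction, and of which any hyperplane cuts only a small share. A regular grid does this for the uniform measure on a cube. A general measure may put all its mass on one layer of the grid, so a different construction is needed.

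**Lemma 1 (Splitting a cell).** *There is a constant $\Lambda=\Lambda(d)\ge1$ with the following property. For every integer $q\ge2$, every cell $Q$ contains at most $\Lambda q^d$ disjoint cells, called its children, which cover $Q$ up to a Lebesgue-null set and satisfy, for every affine $\ell$:*

*(i) each child $Q'$ has $\omega_{Q'}(\ell)\le\omega_Q(\ell)/q$;*

*(ii) for each $t\in\mathbb R$, the children $Q'$ such that $t$ is interior to $J_{Q'}(\ell)$ have total $\mu$-measure at most $\Lambda\mu(Q)/q$.*

**Multiscale construction.** We fix an integer $q\ge2$, set $\rho=\Lambda q^d$, and assume that $q$ is large enough that

$$
\theta:=8\sqrt\Lambda\;q^{-3/2}\le\tfrac12. \tag{A1}
$$

Let $\mathcal T_0=\{\Omega\}$, and let $\mathcal T_{n+1}$ consist of the children of the cells of $\mathcal T_n$. Then $\mathcal T_n$ has at most $\rho^n$ cells. We write $Q^-$ for the parent of $Q$. For a continuous function $f$ on $\overline\Omega$, we define

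$$
D_0(f)^2=\sum_{i=1}^d\big(f(z_i^\Omega)-f(z_0^\Omega)\big)^2,\qquad
D_n(f)^2=\sum_{Q\in\mathcal T_n}\mu(Q)\,\big|f-I_{Q^-}f\big|_Q^2\quad(n\ge1),
$$

and

$$
\|f\|_{\mathcal H}^2=\sum_{n\ge0}\theta^{-2n}D_n(f)^2. \tag{4}
$$

Let $\mathcal H$ be the space of continuous functions for which (4) is finite. Since (4) is a sum of squares of linear functionals, it comes from a positive semidefinite inner product. Constants have seminorm zero, and affine functions have $D_n=0$ for all $n\ge1$.

**Approximation by finite-dimensional subspaces.** Let $V_n\subseteq L^2(\mu)$ be the space of functions that are affine on each cell of $\mathcal T_n$. These spaces are nested, and $\dim V_n\le(d+1)\rho^n$. Let $f_n\in V_n$ be equal to $I_Qf$ on each $Q\in\mathcal T_n$.

**Lemma 2 (Piecewise affine approximation).** *For $f\in\mathcal H$, we have $f_n\to f$ in $L^2(\mu)$, $\;|f_0|\le(d+1)\sup|f|$, and*

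$$
\|f_n-f_{n-1}\|_{L^2(\mu)}\le\sqrt{d+1}\;\theta^n\,\|f\|_{\mathcal H}\qquad(n\ge1).
$$

Define $\alpha>0$ by $\theta=\rho^{-\alpha}$. The definitions of $\theta$ and $\rho$ give

$$
\frac3{2d}-\frac{C_d}{\log q}\;\le\;\alpha\;\le\;\frac3{2d}. \tag{5}
$$

Subspaces of dimension $N$ therefore approximate the unit ball of $\mathcal H$ at the rate $N^{-\alpha}$. This is the rate of a Sobolev ball whose smoothness $\alpha d$ tends to $3/2$ as $q$ grows.

## 3. Stability of the Function Space under Network Layers

We now bound the seminorm of a network, one layer at a time. For a vector-valued map $h=(h^1,\dots,h^p)$, we set $\|h\|_{\mathcal H}^2=\sum_j\|h^j\|_{\mathcal H}^2$.

### 3.1 Linear Layers

Let $\Gamma$ be the Gram matrix of the coordinates of $h$. Constants have seminorm zero, so

$$
\|Wh+b\|_{\mathcal H}^2=\operatorname{tr}(W\Gamma W^\top)\le\|W\|^2\operatorname{tr}\Gamma .
$$

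This proves the following lemma.

**Lemma 3 (Linear layers).** *If the coordinates of $h$ are in $\mathcal H$, then $\|Wh+b\|_{\mathcal H}\le\|W\|\,\|h\|_{\mathcal H}$.*

### 3.2 The ReLU

**Measuring the kink.** If an affine function $\ell$ keeps a constant sign on $Q$, then $\sigma\circ\ell$ is affine on $Q$. Otherwise, it may deviate from an affine function by an amount of order $\omega_Q(\ell)$. We interpolate between these two cases by setting

$$
\kappa_Q(\ell)=\max\Big(\omega_Q(\ell)-\operatorname{dist}\big(0,J_Q(\ell)\big),\,0\Big).
$$

This quantity equals $\omega_Q(\ell)$ when $0\in J_Q(\ell)$. It is also stable under perturbations. Each endpoint of $J_Q(\ell)$ is 1-Lipschitz in the supremum norm, and so

$$
|\kappa_Q(\ell)-\kappa_Q(\ell')|\le3\sup_Q|\ell-\ell'|. \tag{6}
$$

**Lemma 4 (Decay of the kink).** *For every cell $Q$ and every affine function $\ell$,*

$$
\sum_{Q'\text{ child of }Q}\mu(Q')\,\kappa_{Q'}(\ell)^2\le\Big(\frac\theta2\Big)^2\mu(Q)\,\kappa_Q(\ell)^2 .
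$$

The factor $(\theta/2)^2=16\Lambda q^{-3}$ is the origin of the exponent $3/2$. Two powers of $q$ come from the size of the children, and the third comes from the share of children near the kink.

**From affine functions to all of $\mathcal H$.** Beyond the first layer, preactivations are not affine and their zero sets may be very irregular. However, the change in the interpolant from one level to the next is exactly what (4) measures. By (6), this change adds a controlled amount to the kink, and by Lemma 4, the added amount decays at later levels faster than the weights in (4) grow. Summing these contributions gives the central estimate of the paper.

**Proposition 5 (Boundedness of the ReLU).** *Assume (A1), and let $A=7(d+2)^2/\theta$. For every $f\in\mathcal H$,*

$$
\|\sigma\circ f\|_{\mathcal H}\le A\,\|f\|_{\mathcal H}.
$$

### 3.3 Deep Networks

The input map satisfies $\|h_0\|_{\mathcal H}^2=\sum_{i=1}^d|z_i^\Omega-z_0^\Omega|^2\le4d$. Applying Lemma 3 to each layer and Proposition 5 to each neuron gives $\|h_l\|_{\mathcal H}\le A\|W_l\|\,\|h_{l-1}\|_{\mathcal H}$. One more application of Lemma 3, to the output, yields the following result.

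**Theorem 6 (Seminorm of a deep network).** *Assume (A1). Every network (1) with norm product $B$ belongs to $\mathcal H$, and*

$$
\|f\|_{\mathcal H}\le2\sqrt d\,A^L B .
$$

**Remark 7 (Other activations).** Suppose that $\phi$ is 1-Lipschitz and that its derivative has bounded variation. Then

$$
\phi(t)=a_0+a_1t+\int\big(\sigma(t-s)-\sigma(-s)\big)\,d\nu(s)
$$

for a finite signed measure $\nu$. Minkowski's inequality gives $\|\phi\circ f\|_{\mathcal H}\le(|a_1|+A|\nu|(\mathbb R))\|f\|_{\mathcal H}$. Similarly, the MaxMin activation of Anil et al. (2019) is the map $(s,t)\mapsto(t+\sigma(s-t),\,s-\sigma(s-t))$, and it costs a factor of at most $1+2A$. The upper bounds for $\mathcal F_{d,L}$ below therefore extend to these activations, with constants that also depend on the activation.

## 4. Sample Complexity of Spectrally Bounded Networks

### 4.1 Upper Bound

We apply the construction to a slightly smoothed empirical measure. A large $q$ improves the exponent in (5), while a small $q$ reduces the factor $A^L$. Balancing the two effects gives the following bound.

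**Theorem 8 (Width-free upper bound).** *Let $L\ge1$ and $m\ge2$. If $d\ge3$, then*

$$
R_m(\mathcal F_{d,L})\le e^{C_d\sqrt{L\log m}}\;m^{-\frac3{2d}}.
$$

*If $d\le2$, then $R_m(\mathcal F_{d,L})\le C^Lm^{-1/2}$.*

For $d\le2$, the dependence on $m$ is optimal because the class contains the constants $\pm1$.

### 4.2 Lower Bound

For an integer $k\ge1$, we define

$$
\delta=\frac1{k\sqrt d},\qquad X_{d,k}=\{\delta,2\delta,\dots,k\delta\}^d\subseteq\overline\Omega,\qquad v_{d,k}=\frac{k^{-3/2}}{200\,(d\log8d)^{3/4}} .
$$

A wide first layer, followed by a linear contraction, can map the $k^d$ points of this grid to orthogonal vectors with length of order $v_{d,k}$. A second layer can then select any subset of them.

**Proposition 9 (Shattering a grid).** *For every $S\subseteq X_{d,k}$, there is a function in $\mathcal F_{d,2}$ that equals $v_{d,k}$ on $S$ and $0$ on $X_{d,k}\setminus S$.*

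Take $k=\lceil m^{1/d}\rceil\le2m^{1/d}$, choose $m$ distinct grid points, and let $S$ be the set of those with $\xi_i=1$. This shows that $R_m\ge v_{d,k}/2$, and gives the following result.

**Theorem 10 (Lower bound with two hidden layers).** *For all $d\ge1$, $L\ge2$ and $m\ge1$,*

$$
R_m(\mathcal F_{d,L})\ge c\,(d\log8d)^{-3/4}\;m^{-\frac3{2d}}.
$$

The constant decays only polynomially in $d$. For instance, two hidden layers shatter $2^d$ points with a margin of order $(d\log8d)^{-3/4}$. No bound polynomial in $d$ and $1/\varepsilon$ is therefore possible beyond one hidden layer.

### 4.3 Role of Depth

The depth factor in Theorem 8 becomes a power of $m$ when $L$ is of order $\log m$. The next result shows that the class really does change at this depth.

**Theorem 11 (Lower bound at logarithmic depth).** *For $d\ge1$, $m\ge2$ and $L\ge C_d\log m$,*

$$
R_m(\mathcal F_{d,L})\ge\frac{c_d}{(\log m)^2}\,\exp\Big(-\frac{C_d(\log m)^2}{L}\Big)\;m^{-\frac1d}.
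$$

For $d\ge3$ and $L/\log m\to\infty$, this matches the upper bound $C_dm^{-1/d}$ for all bounded 1-Lipschitz functions, up to a factor $m^{o(1)}$.

### 4.4 Consequences for Learning

The previous bounds also determine the best rates achievable by any algorithm, including algorithms that do not output a network.

**Corollary 12 (Minimax rates).** *Fix $d$ and $L\ge2$.*

*(a) Let $d\ge3$. Consider learning with the absolute loss under an arbitrary distribution on $\overline\Omega\times[-2,2]$. The number of examples needed to guarantee an expected excess risk of at most $\varepsilon$ over $\mathcal F_{d,L}$ is $\varepsilon^{-2d/3+o(1)}$.*

*(b) Let $d\ge1$. Suppose that $f\in\mathcal F_{d,L}$ is observed at points $x_1,\dots,x_m$ with independent standard Gaussian noise. The supremum over these points of the minimax risk, for the loss $\frac1m\sum_i(\hat f(x_i)-f(x_i))^2$, is $m^{-3/(d+3)+o(1)}$. The upper bound is attained by least squares on a linear space that does not depend on the responses.*

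Vardi et al. (2022) work with networks without biases. Such networks are positively homogeneous, which removes one dimension.

**Corollary 13 (Networks without biases).** *Let $\mathcal F^0_{d,L}$ be the class of networks (1) with $B\le1$ and all biases equal to zero. For fixed $d\ge4$ and $2\le L=o(\log m)$,*

$$
R_m(\mathcal F^0_{d,L})=m^{-\frac{3}{2(d-1)}+o(1)}.
$$

## 5. Discussion and Concluding Remarks

A constraint on spectral norms is often viewed as a way of enforcing a Lipschitz condition. Our results show that at bounded depth it enforces more, namely half of an additional derivative, measured relative to the input distribution. No amount of width removes this extra regularity, and removing it takes depth at least logarithmic in the sample size. On the other hand, the constraint does not prevent the curse of dimensionality, which appears as soon as there are two hidden layers.

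Two questions remain open. First, our bounds determine the exponent but differ by the factor $e^{C_d\sqrt{L\log m}}$, which arises from a constant loss at each level of the tree. We do not know whether a power of $\log m$ suffices at fixed depth. Second, the upper bound is meant for fixed $d$ and large $m$. It does not say whether the sample complexity is polynomial in $d$ when the accuracy and the depth are both held constant.

## Appendix A. Useful Mathematical Tools

**Real algebraic geometry.** The first result is the polynomial partitioning theorem of Guth and Katz (2015), in the version for densities given by Guth (2016). The second is due to Warren (1968).

**Theorem A.1 (Polynomial partitioning).** *Let $\nu$ be a finite measure on $\mathbb R^d$ with a density, and let $q\ge1$ be an integer. There is a nonzero polynomial $P$ of degree at most $C_dq$ such that every connected component of $\{P\ne0\}$ has measure at most $q^{-d}\nu(\mathbb R^d)$.*

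**Theorem A.2 (Number of components).** *If $P$ is a nonzero polynomial on $\mathbb R^k$ of degree at most $D$, with $D\ge1$, then $\{P\ne0\}$ has at most $C_kD^k$ connected components.*

**The arc-cosine kernel.** Let $g$ be a standard Gaussian vector, and let $u,u'$ be nonzero vectors with correlation $r=\langle u,u'\rangle/(|u||u'|)$. Cho and Saul (2009) show that

$$
\mathbb E\,\sigma(\langle g,u\rangle)\,\sigma(\langle g,u'\rangle)=|u||u'|\,\psi(r),\qquad
\psi(r)=\frac{\sqrt{1-r^2}+r(\pi-\arccos r)}{2\pi}.
$$

We have $\psi(0)=1/(2\pi)$, $\psi'(0)=1/4$ and $\psi''(r)=1/(2\pi\sqrt{1-r^2})$. Hence $\psi(r)=\sum_n\psi_nr^n$ on $[-1,1]$, with all $\psi_n\ge0$. For $n\ge1$,

$$
\psi_{2n}=\frac{4^{-(n-1)}\binom{2n-2}{n-1}}{2\pi\cdot2n(2n-1)}\ge\frac{n^{-5/2}}{16\pi},
\qquad\text{so that}\qquad
\sum_{n\ge N}\psi_{2n}\ge\frac{N^{-3/2}}{24\pi}. \tag{7}
$$

**Rademacher averages.** Let $E\subseteq\mathbb R^m$ be a subspace of dimension at most $N$, with orthogonal projection $\Pi$. Since $\mathbb E|\Pi\xi|^2=\dim E$, we have

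$$
\mathbb E\sup_{u\in E,\;|u|\le r\sqrt m}\frac{\langle\xi,u\rangle}m\le r\,\min\big(1,\sqrt{N/m}\big). \tag{8}
$$

We also use the standard fact that, for a 1-Lipschitz loss, empirical risk minimization over $\mathcal F$ has expected excess risk at most $2R_m(\mathcal F)$, plus its optimization error (Shalev-Shwartz and Ben-David, 2014, Chapter 26).

## Appendix B. Proofs Related to the Construction of the Function Space

### B.1 Proof of Lemma 1

Apply Theorem A.1 to the restriction of $\mu$ to $Q$, and let $P$ be the resulting polynomial. If $\mu(Q)=0$, take $P=1$. Using the barycentric coordinates $y_1,\dots,y_d$ of $Q$, define

$$
G=\prod_{i=1}^d\ \prod_{j=-dq}^{dq}\Big(y_i-\frac j{dq}\Big).
$$

The polynomial $PG$ is nonzero and has degree at most $C_dq$. We take as children the nonempty intersections of $Q$ with the connected components of $\{PG\ne0\}$. These sets are open and disjoint, and they cover $Q$ up to a null set. By Theorem A.2, there are at most $C_dq^d$ of them. Each lies in a component of $\{P\ne0\}$, and thus has measure at most $q^{-d}\mu(Q)$.

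*Proof of (i).* By (2) and the definition of $G$, each of $y_1,\dots,y_d$ varies by at most $1/(dq)$ on a child. We can write

$$
\ell=\ell(z_0^Q)+\sum_{i=1}^d\big(\ell(z_i^Q)-\ell(z_0^Q)\big)\,y_i .
$$

Each of the $d$ coefficients is at most $\omega_Q(\ell)$ in absolute value, which gives (i).

*Proof of (ii).* We may assume that $\ell$ is not constant, so that $Z=\{\ell=t\}$ is a hyperplane. If $t$ is interior to $J_{Q'}(\ell)$, then the component of $\{PG\ne0\}$ containing $Q'$ has points on both sides of $Z$. Being connected, it meets $Z$.

If $PG$ vanishes identically on $Z$, there are thus no such children. Otherwise, distinct components that meet $Z$ contain distinct components of $Z\cap\{PG\ne0\}$. By Theorem A.2 applied in $Z$, there are at most $C_dq^{d-1}$ of these (at most one if $d=1$). The total measure of the children in question is therefore at most $C_dq^{d-1}\cdot q^{-d}\mu(Q)$. ∎

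### B.2 Proof of Lemma 2

The bound on $f_0$ follows from (2). On a cell $Q\in\mathcal T_n$, the difference $f_n-f_{n-1}$ is the affine function $I_Qf-I_{Q^-}f$, which agrees with $f-I_{Q^-}f$ at the anchors of $Q$. By (3),

$$
\sup_Q|I_Qf-I_{Q^-}f|\le\sqrt{d+1}\;|f-I_{Q^-}f|_Q. \tag{9}
$$

Squaring and summing with weights $\mu(Q)$ gives

$$
\|f_n-f_{n-1}\|_{L^2(\mu)}\le\sqrt{d+1}\,D_n(f)\le\sqrt{d+1}\,\theta^n\|f\|_{\mathcal H}.
$$

By Lemma 1(i), the cells of $\mathcal T_n$ have diameter at most $2q^{-n}$. For $x\in Q$, the identity $\sum_iy_i=1$ and (2) give $|I_Qf(x)-f(x)|\le\sum_i|f(z_i^Q)-f(x)|$. Since $f$ is uniformly continuous, $f_n\to f$ in $L^\infty(\mu)$, and hence in $L^2(\mu)$. ∎

## Appendix C. Proofs of the Stability Results

### C.1 Proof of Lemma 4

Write $\omega=\omega_Q(\ell)$. Suppose first that $\operatorname{dist}(0,J_Q(\ell))\ge\omega/2$. Every child $Q'$ then satisfies

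$$
\operatorname{dist}(0,J_{Q'}(\ell))\ge\omega/2\ge\omega/q\ge\omega_{Q'}(\ell).
$$

Thus $\kappa_{Q'}(\ell)=0$ for all children, and the claim holds.

Otherwise, we have $\kappa_Q(\ell)>\omega/2$. Consider a child with $\kappa_{Q'}(\ell)>0$. It satisfies $\operatorname{dist}(0,J_{Q'}(\ell))<\omega_{Q'}(\ell)\le\omega/q$. Therefore

$$
J_{Q'}(\ell)\subseteq\Big[-\frac{2\omega}q,\frac{2\omega}q\Big]
\qquad\text{and}\qquad
\kappa_{Q'}(\ell)^2\le\frac\omega q\,\omega_{Q'}(\ell).
$$

We write the length $\omega_{Q'}(\ell)$ as an integral and apply Lemma 1(ii):

$$
\sum_{Q'}\mu(Q')\kappa_{Q'}(\ell)^2
\le\frac\omega q\int_{-2\omega/q}^{2\omega/q}\ \sum_{Q'}\mu(Q')\,\mathbf 1\{t\in\operatorname{int}J_{Q'}(\ell)\}\,dt
\le\frac{4\Lambda\omega^2}{q^3}\,\mu(Q).
$$

The result follows from $\omega^2\le4\kappa_Q(\ell)^2$ and $16\Lambda q^{-3}=(\theta/2)^2$. ∎

### C.2 Proof of Proposition 5

Define

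$$
K_n^2=\sum_{Q\in\mathcal T_n}\mu(Q)\,\kappa_Q(I_Qf)^2 .
$$

**Bound on the kinks.** Let $Q\in\mathcal T_{n+1}$. By (6) and (9),

$$
\kappa_Q(I_Qf)\le\kappa_Q(I_{Q^-}f)+3\sqrt{d+1}\;|f-I_{Q^-}f|_Q .
$$

We take $\ell^2$ norms over $\mathcal T_{n+1}$ with weights $\mu(Q)$. In each parent $Q^-$, we apply Lemma 4 to the affine function $I_{Q^-}f$. This gives

$$
K_{n+1}\le\frac\theta2K_n+3\sqrt{d+1}\,D_{n+1}(f).
$$

At the root, (2) and the Cauchy–Schwarz inequality give $K_0\le\omega_\Omega(I_\Omega f)\le2\sqrt d\,D_0(f)$. By induction,

$$
\theta^{-n}K_n\le3\sqrt{d+1}\sum_{j=0}^n2^{-(n-j)}\,\theta^{-j}D_j(f).
$$

Young's convolution inequality then yields

$$
\Big(\sum_{n\ge0}\theta^{-2n}K_n^2\Big)^{1/2}\le6\sqrt{d+1}\,\|f\|_{\mathcal H}. \tag{10}
$$

**Bound on the interpolation errors of $\sigma\circ f$.** Let $Q\in\mathcal T_{n+1}$, and set $\ell=I_{Q^-}f$. Since $f=\ell$ at the anchors of $Q^-$, we have $I_{Q^-}(\sigma\circ f)=I_{Q^-}(\sigma\circ\ell)$. As $\sigma$ is 1-Lipschitz,

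$$
|\sigma\circ f-I_{Q^-}(\sigma\circ f)|_Q\le|f-\ell|_Q+|\sigma\circ\ell-I_{Q^-}(\sigma\circ\ell)|_Q .
$$

The anchors of $Q$ lie in the closure of $Q^-$. To bound the last term, we distinguish two cases.

- If $0\notin J_{Q^-}(\ell)$, then $\sigma\circ\ell$ coincides on this closure with $\ell$ or with $0$. The term vanishes.
- If $0\in J_{Q^-}(\ell)$, then $0\le\sigma\circ\ell\le\omega_{Q^-}(\ell)=\kappa_{Q^-}(\ell)$ on this closure. By (2), we also have $|I_{Q^-}(\sigma\circ\ell)|\le(d+1)\kappa_{Q^-}(\ell)$ there.

In both cases, the term is at most $\sqrt{d+1}\,(d+2)\,\kappa_{Q^-}(\ell)$. The measures of the children of a cell sum to the measure of that cell, so

$$
D_{n+1}(\sigma\circ f)\le D_{n+1}(f)+\sqrt{d+1}\,(d+2)\,K_n .
$$

Moreover, $D_0(\sigma\circ f)\le D_0(f)$. Taking weighted $\ell^2$ norms over $n$ and using (10), we conclude that

$$
\|\sigma\circ f\|_{\mathcal H}\le\Big(1+\frac{6(d+1)(d+2)}\theta\Big)\|f\|_{\mathcal H}\le A\,\|f\|_{\mathcal H}.\qquad∎
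$$

## Appendix D. Proofs of the Sample Complexity Bounds

### D.1 Proof of Theorem 8

**Smoothing the sample.** Fix $x_1,\dots,x_m\in\overline\Omega$ and $\eta>0$. Let $\mu_i$ be the uniform distribution on the points of $\Omega$ within distance $\eta$ of $x_i$, and let $\mu=\frac1m\sum_i\mu_i$. Define a linear map $T:L^2(\mu)\to\mathbb R^m$ by $(Tg)_i=\int g\,d\mu_i$. By Jensen's inequality,

$$
|Tg|\le\sqrt m\,\|g\|_{L^2(\mu)} .
$$

Every $f\in\mathcal F_{d,L}$ is 1-Lipschitz, so $|f(x_i)-(Tf)_i|\le\eta$.

**Summing over levels.** Construct $\mathcal H$ from $\mu$, with any $q$ satisfying (A1). By Lemma 2, we have $f=\sum_{n\ge0}(f_n-f_{n-1})$ in $L^2(\mu)$, where $f_{-1}=0$. The $n$-th term lies in $V_n$, which does not depend on $f$. By Lemma 2, Theorem 6 and the bound $|f|\le2$,

$$
\|f_n-f_{n-1}\|_{L^2(\mu)}\le C_dA^L\theta^n\qquad(n\ge0). \tag{11}
$$

We apply (8) to each subspace $TV_n$, sum over $n$, and let $\eta\to0$. The constants do not depend on $\mu$, so

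$$
R_m(\mathcal F_{d,L})\le C_dA^L\sum_{n\ge0}\theta^n\min\big(1,\sqrt{\rho^n/m}\big). \tag{12}
$$

**The case $d\le2$.** We have $\theta\sqrt\rho=8\Lambda q^{(d-3)/2}$, which is at most $1/2$ when $q$ is a large enough constant. The sum in (12) is then at most $2m^{-1/2}$.

**The case $d\ge3$.** By (5), $\alpha\le1/2$. A term with $\rho^n\le m$ equals $\rho^{n(1/2-\alpha)}m^{-1/2}$, which is at most $m^{-\alpha}$. There are at most $1+\log_2m$ such terms. The remaining terms sum to at most $2m^{-\alpha}$, because $\theta\le1/2$. Using (5) and $A\le C_dq^{3/2}$, we obtain

$$
R_m(\mathcal F_{d,L})\le(3+\log_2m)\,\exp\Big(C_dL\log q+\frac{C_d\log m}{\log q}\Big)\,m^{-\frac3{2d}} .
$$

Suppose that $L\le\log m$. Let $q_0$ be the least integer satisfying (A1), and take $q=\lceil q_0e^{\sqrt{(\log m)/L}}\rceil$. Both terms in the exponential, as well as $\log(3+\log_2m)$, are then at most $C_d\sqrt{L\log m}$.

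If $L>\log m$, the claimed bound exceeds 2 as soon as $C_d\ge2$, and it holds because $|f|\le2$. ∎

### D.2 Proof of Proposition 9

**The kernel matrix.** Enumerate the grid as $(x_i)$. Let $u_i=(x_i,1)\in\mathbb R^{d+1}$, so that $1\le|u_i|^2\le2$, and let $r_{ij}$ be the correlation of $u_i$ and $u_j$. Lagrange's identity gives

$$
|u_i|^2|u_j|^2-\langle u_i,u_j\rangle^2\ge|x_i-x_j|^2 .
$$

It follows that $r_{ij}^2\le1-|x_i-x_j|^2/4\le e^{-|x_i-x_j|^2/4}$.

Set $N=\lceil4\delta^{-2}\log8d\rceil$, and note that $N\le5k^2d\log8d$. For $n\ge N$, we have $e^{-n\delta^2/4}\le1/(8d)$, and therefore

$$
\sum_{j\ne i}r_{ij}^{2n}\le\Big(\sum_{t\in\mathbb Z}(8d)^{-t^2}\Big)^d-1\le\Big(1+\frac2{7d}\Big)^d-1\le\frac12 .
$$

By Gershgorin's theorem, $(r_{ij}^{2n})_{ij}\succeq\frac12I$ for $n\ge N$. All other entrywise powers of $(r_{ij})$ are positive semidefinite by the Schur product theorem. With (7) and $|u_i|\ge1$, this gives

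$$
\big(|u_i||u_j|\,\psi(r_{ij})\big)_{ij}\succeq\frac{N^{-3/2}}{48\pi}\,I. \tag{13}
$$

**The first layer.** Let $M$ be a $p\times(d+1)$ matrix with independent $\mathcal N(0,1/p)$ entries, and let $H$ be the matrix with columns $\sigma(Mu_i)$. As $p\to\infty$, the law of large numbers shows that $M^\top M$ converges in probability to $I$, and that $H^\top H$ converges in probability to the matrix in (13). Since $48\pi<160$, we can fix $p$ and $M$ such that

$$
\|M\|\le2\qquad\text{and}\qquad H^\top H\succeq\lambda I,\quad\text{where }\lambda=N^{-3/2}/160 .
$$

Write $M=[W_1,b_1]$. The matrix $H^+=(H^\top H)^{-1}H^\top$ has norm at most $\lambda^{-1/2}$, and it maps $h_1(x_i)$ to the $i$-th basis vector.

**The second layer.** This step follows Vardi et al. (2022). Take a Sylvester–Hadamard matrix of order $p'>k^d$. Let $U$ consist of $k^d$ of its nonconstant columns, divided by $\sqrt{p'}$. These columns are orthonormal, and exactly half of the entries of each are positive.

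Let $\Pi_S$ be the diagonal projection onto the coordinates indexed by $S$. Define

$$
W_2=\sqrt\lambda\;U\,\Pi_S\,H^+,\qquad w=\frac{(1,\dots,1)}{2\sqrt{p'}},\qquad b_2=0,\qquad b=0 .
$$

Then $\|W_2\|\le1$ and $|w|=1/2$. The norm product is thus at most 1, and $|f(0)|\le|b_1|/2\le1$. At the grid points,

$$
f(x_i)=\frac{\sqrt\lambda}4\,\mathbf 1\{x_i\in S\}.
$$

The bound on $N$ gives $\sqrt\lambda/4\ge v_{d,k}$. Scaling down $w$ completes the proof. ∎

### D.3 Proof of Theorem 11

We say that a map on a finite set is an *$r$-layer contraction* if it is an alternating composition of $r$ ReLU layers and $r+1$ affine maps whose linear parts have norm at most one. Such maps compose, and their numbers of layers add.

The orthogonal projection onto a closed half-space is a one-layer contraction on any finite set. Indeed, we can apply a rigid motion that sends the half-space to $\{y_1\ge0\}$ and makes all other coordinates positive on the set, then apply $\sigma$, and then undo the motion. The operations below act on one or two coordinates and leave the others unchanged.

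**Folding with a small loss.** Let $n\ge2$, $\gamma=\pi/(2n)$ and $\lambda_n=(\cos\gamma)^n$. Note that $\lambda_n\ge e^{-C/n}$. We claim that $t\mapsto\lambda_n|t|$ is a $2n$-layer contraction.

Map $t$ to $(t,0)$. The points then lie on two rays with polar angles $\varphi$ and $\pi-\varphi$, where $\varphi=0$. As long as $\varphi+\gamma\le\pi/2$, we perform the following round.

1. Project onto the half-plane of angles $[\varphi+\gamma,\varphi+\gamma+\pi]$. This fixes the second ray. It moves the first ray to the angle $\varphi+\gamma$ and scales it by $\cos\gamma$.
2. Project onto the mirror image of that half-plane in the vertical axis. This fixes the first ray. It moves the second ray to the angle $\pi-\varphi-\gamma$ and scales it by $\cos\gamma$.

After $n$ rounds, $t$ has been sent to $(0,\lambda_n|t|)$, which proves the claim.

**Extracting bits.** For $i\ge1$, let $O_i$ be the set of odd integers with absolute value less than $2^i$, and let $O_0=\{0\}$. The map $t\mapsto(\operatorname{sign}t,\,|t|-2^{i-1})$ is a bijection from $O_i$ to $\{\pm1\}\times O_{i-1}$. Set

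$$
j=\Big\lceil\frac{\log_2m}d\Big\rceil,\qquad D=dj,\qquad s=\frac{2^{-j}}{\sqrt d},\qquad\beta=\frac1{\sqrt{2j}},\qquad\tau=\frac{\beta s\lambda_n^j}2 .
$$

The set $X=s\,O_j^d$ is contained in $\overline\Omega$ and has $2^D\ge m$ points.

Suppose that a coordinate holds the value $at$, where $t\in O_i$ and $a\ge\tau/\beta$ is a fixed amplitude. We process it in three steps.

1. Apply the isometry $y\mapsto(\beta y,\sqrt{1-\beta^2}\,y)$.
2. Clip the first output to $[-\tau,\tau]$ with two half-space projections. This gives $\tau\operatorname{sign}t$.
3. Fold and shift the second output. This gives $a'(|t|-2^{i-1})$, where $a'=a\lambda_n\sqrt{1-\beta^2}$.

Starting from $a=s$, we can repeat this $j$ times, because the amplitude always stays at least $s\lambda_n^j(1-\beta^2)^{j/2}\ge s\lambda_n^j/2=\tau/\beta$. We treat the $d$ input coordinates in turn and discard the final zero coordinates. The result is a $(2n+2)D$-layer contraction that maps $X$ bijectively onto $\{\pm\tau\}^D$.

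**Shattering.** An affine map whose linear part has norm at most $1/\tau$ sends $\{\pm\tau\}^D$ onto the grid $X_{D,2}$. We compose with a network given by Proposition 9 in dimension $D$, and multiply the output by $\tau/2$.

The resulting network has $(2n+2)D+2$ hidden layers and norm product at most $1/2$. It equals $\tau v_{D,2}/2$ on any prescribed subset of $X$ and $0$ on the rest of $X$. It is $\frac12$-Lipschitz and its values on $X$ lie in $[0,\frac12]$, so $|f(0)|\le1$. Whenever $L\ge(2n+2)D+2$, we therefore have

$$
R_m(\mathcal F_{d,L})\ge\frac{\tau\,v_{D,2}}4\ge c_d\,D^{-2}\,e^{-Cj/n}\,m^{-1/d}.
$$

Finally, $j\le D\le C_d\log m$. If $L$ is at least a large enough multiple of $\log m$, we can choose an admissible $n\ge2$ with $n\ge c_dL/\log m$. This gives the stated bound. ∎

### D.4 Proof of Corollary 12

**Part (a).** The upper bound follows from Theorem 8 and the guarantee for empirical risk minimization recalled in Appendix A.

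For the lower bound, let $k=\lceil(2m)^{1/d}\rceil$. Draw the inputs uniformly from $X_{d,k}$, and label them by $v_{d,k}\mathbf 1_S$ for a uniformly random subset $S$. By Proposition 9, the best risk in the class is zero.

With probability at least $1/2$, the test point is absent from the sample. Its label is then equally likely to be $0$ or $v_{d,k}$, independently of the sample. Every algorithm thus has expected risk at least $v_{d,k}/4$ for some $S$. Reaching risk $\varepsilon$ requires $m\ge c_d\,\varepsilon^{-2d/3}$.

**Part (b).** We use the notation of Appendix D.1, with $\eta=1/m$. Let $n$ be the largest integer such that $\rho^n\le m^{d/(d+3)}$, and project the vector of responses onto $TV_n$.

The variance term of the risk is at most $(d+1)\rho^n/m\le(d+1)m^{-3/(d+3)}$. By (11), the root mean square bias is at most

$$
\eta+C_dA^L\theta^{n+1}\le m^{-1}+C_dA^L\,m^{-\alpha d/(d+3)} .
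$$

By (5), $\alpha d$ can be made arbitrarily close to $3/2$ by taking $q$ large. This proves the upper bound.

For the lower bound, let $k=\lceil m^{1/(d+3)}\rceil$. Place the design points on $X_{d,k}$, using each grid point at most $k^3$ times, and draw $S$ uniformly. The values of $f$ at the grid points are independent and uniform on $\{0,v_{d,k}\}$. For each of them, the two possible laws of the observations are standard Gaussians whose means are at distance at most $k^{3/2}v_{d,k}\le1$. The Bayes risk for each value is therefore at least $c\,v_{d,k}^2\ge c_d\,m^{-3/(d+3)}$. ∎

### D.5 Proof of Corollary 13

For the upper bound, note that $f(x)=|x|_\infty f(x/|x|_\infty)$ for $f\in\mathcal F^0_{d,L}$ and $x\ne0$. Assign each nonzero sample point to a face of $[-1,1]^d$ that contains $x/|x|_\infty$.

Each face is contained in the image of the closed unit ball of $\mathbb R^{d-1}$ under an affine map that sends $0$ to the center of the face and whose linear part has norm $\sqrt d$. The composition of $f$ with this map belongs to $\sqrt d\,\mathcal F_{d-1,L}$.

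We split the Rademacher sum into $2d$ sums, one for each face. In each of them, a point has weight $|x|_\infty\le1$ if it is assigned to that face, and weight $0$ otherwise. The contraction principle removes these weights and gives

$$
R_m(\mathcal F^0_{d,L})\le2d^{3/2}\,R_m(\mathcal F_{d-1,L}).
$$

We conclude with Theorem 8.

For the lower bound, apply the construction of Appendix D.2 in dimension $d-1$. As a function of $u=(x,1)\in\mathbb R^d$, that network has no biases and has norm product at most one. The points $u_i/\sqrt2$ lie in the closed unit ball. Evaluating the network at these points gives the bound of Theorem 10 in dimension $d-1$, divided by $\sqrt2$. ∎
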